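\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\X}{\mathcal X}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}
\title{A superpolynomial lower bound for finite-precision subgradient methods with subquadratic memory and inexact objective values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\small
Subgradient methods store a few vectors, but their complexity is a power of $1/\varepsilon$. Cutting-plane methods need only $\mathcal O(n\log(1/\varepsilon))$ iterations in dimension $n$, but use quadratic memory. We show that subquadratic memory and polynomial complexity cannot be combined by a finite-precision method that does not see exact objective values. Let $\delta\in(0,1)$, let $\varepsilon=n^{-a}$ with $a_0(\delta)\le a\le n$, and let $K=\lfloor n^{\delta\log(a)/250}\rfloor$. Every randomized method with $n^{2-\delta}$ bits of memory, whose query points have at most $K$ digits on each side of the binary point, needs more than $K$ iterations to minimize some Lipschitz convex function on the unit ball to accuracy $\varepsilon$. The method receives exact gradients. It also receives objective values, with an error of at most $1/K$ times the larger of $\varepsilon$ and the optimality gap. For this oracle, the result answers a question of Woodworth and Srebro in the negative. Exact objective values are not covered.
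\end{abstract}

\tableofcontents

\section{Introduction}

Let $f_0,\dots,f_m$ be convex functions on $\R^n$, and consider the convex optimization problem (COP) with functional constraints
\begin{equation}\label{eq:cop}
p^\star=\inf_{x\in\R^n}\{f_0(x)\ :\ f_i(x)\le0,\ i=1,\dots,m\}.
\end{equation}
The classical black-box methods for \eqref{eq:cop} form two groups.
\begin{enumerate}[(a)]
\item \emph{Subgradient methods} keep a bounded number of vectors. Dinh and Mai \cite{DM} compare and extend three of them: the switching method \cite{Nes}, the dual method \cite{MT} and the primal-dual method \cite{Boyd}. Their complexity bounds are powers of $1/\varepsilon$, at best $\mathcal O(\varepsilon^{-2})$. In all three, the iteration uses the objective only through its subgradients.
\item \emph{Cutting-plane methods} keep a polytope or a matrix. For a Lipschitz objective on a ball, the center-of-mass method takes $\mathcal O(n\log(1/\varepsilon))$ iterations and $\mathcal O(n^2\log^2(1/\varepsilon))$ bits \cite{WS}.
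\end{enumerate}
The rate $\varepsilon^{-2}$ is optimal only when the dimension is at least of the order of the number of iterations. In every experiment of \cite{DM} the number of iterations is far larger than the dimension, and the advantage of group (a) stressed there is its small memory. This raises the question of whether a better method with small memory could have complexity polynomial in $n$ and $\log(1/\varepsilon)$. We study it for the following methods, which are defined precisely in Section~\ref{sec:lms}.

\begin{assumption}\label{ass}
The method keeps at most $n^{2-\delta}$ bits between iterations, for a fixed $\delta>0$, and writes its query points in finite precision. It receives exact subgradients of the objective, but objective values only up to a small relative error.
\end{assumption}

Woodworth and Srebro \cite[Question 2]{WS} asked the question for nearly linear memory, exact values and real query points. The existing lower bounds do not answer it, either in that form or under Assumption~\ref{ass}.
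\begin{itemize}
\item Marsden, Sharan, Sidford and Valiant \cite{MSSV} proved that nearly linear memory forces about $n^{4/3}$ queries. Their tradeoff was strengthened in \cite{BZJ,CP,MNS}. These results allow exact values but, to our knowledge, all of them give bounds that are polynomial in $n$ and $\log(1/\varepsilon)$.
\item Blanchard \cite{Bla} proved bounds that are powers of $1/\varepsilon$ for the feasibility problem with a separation oracle; see also \cite{YB}. The replies of such an oracle need not be subgradients of one convex function, so these bounds do not transfer to minimization. Blanchard also points out an obstacle to a recursive argument for a fixed function: queries near one stored point can reveal everything that was seen before.
\end{itemize}

\paragraph{Contribution.}
\begin{enumerate}
\item Under Assumption~\ref{ass}, accuracy $\varepsilon=n^{-a}$ with $a_0(\delta)\le a\le n$ requires $n^{\Omega(\delta\log a)}$ iterations (Theorem~\ref{thm:main}). The number of digits per coordinate may be as large as this bound, and the method may be randomized. In particular, no such method has polynomial complexity (Corollary~\ref{cor}). To our knowledge, this is the first lower bound for memory-constrained convex minimization with exact gradients that is superpolynomial in $n$ and $\log(1/\varepsilon)$.
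\item The hard functions are smooth, strongly convex and almost quadratic (Section~\ref{sec:nqf}). They overcome the obstacle above by means of a fixed random perturbation of the gradient. At every scale available to the method, this perturbation hides the lower levels of the Hessian, except along directions that are expensive to compute.
\end{enumerate}
The idea that a small memory cannot hold many independent vectors near the kernel of a random matrix is from \cite{MSSV}. The recursion over nested time intervals is from \cite{Bla}. We also adapt the hardness of matrix--vector queries to a square Wishart matrix \cite{BHSW}, the local nondeterminism of fractional Brownian fields \cite{Pitt}, and Alberti's construction of a function with prescribed gradient outside a small set \cite{Alb}. We prove the versions that we need in the Appendix.

\section{Preliminaries}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the nuclear norm. For $M\succ0$, let $\|x\|_M=(x^\top Mx)^{1/2}$. The orthogonal projector onto a subspace $V$ is $\Pi_V$, and $e_1,\dots,e_n$ is the standard basis. Logarithms are natural, and $C$ denotes absolute constants.

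We use two standard facts about Gaussian vectors.
\begin{enumerate}
\item[(G1)] If $\varphi$ is a $1$-Lipschitz function of independent $\mathcal N(0,1/d)$ variables, then $\Pb(\varphi>\E\varphi+t)\le e^{-dt^2/2}$ for $t>0$ \cite[Theorem 5.6]{BLM}.
\item[(G2)] Suppose that linear functionals of a Gaussian vector are observed one after another, each chosen from the earlier outcomes and independent randomness. Then the conditional law of the vector is the same as if the functionals had been fixed in advance. In particular, let $A$ have i.i.d.\ centered Gaussian entries. After $A$ has been observed on a subspace $X$ and $A^\top$ on a subspace $Z$, the block of $A$ from $X^\perp$ to $Z^\perp$ still has i.i.d.\ entries with the original law.
\end{enumerate}

\section{Limited-memory subgradient methods (LMS)}\label{sec:lms}

Our lower bound already holds for \eqref{eq:cop} with the single constraint $\|x\|\le1$, or with no constraint. We therefore write $f$ for $f_0$. Let $\mathcal F_{n,\varepsilon}$ be the set of $C^\infty$ functions $f:\R^n\to\R$ such that $\varepsilon I\preceq\nabla^2f\preceq I$, the minimizer lies in the unit ball, and $\|\nabla f\|\le1$ on that ball.

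Let $K$ be a positive integer. An \emph{instance} is a function $f\in\mathcal F_{n,\varepsilon}$ together with a function $\tilde f$ such that
\begin{equation}\label{eq:value}
|\tilde f(x)-f(x)|\le K^{-1}\max\{f(x)-p^\star,\varepsilon\}\qquad\text{for all }x\in\R^n.
\end{equation}
The query points lie in the grid
\[
\X=\{x\in2^{-K}\Z^n:\ \|x\|_\infty\le2^K\}.
\]
A method with $S$ bits of memory has the following form.
\begin{equation}\label{alg}
\framebox{\parbox{10cm}{
\begin{center}\textbf{LMS}\end{center}
\small
Initialization: a random seed $\omega$ and the state $\sigma^{(0)}=0\in\{0,1\}^S$.\\
For $k=0,1,\dots,K-1$ do:
\begin{enumerate}
\item $x^{(k)}:=\phi_k(\sigma^{(k)},\omega)\in\X$;
\item $\sigma^{(k+1)}:=\psi_k\big(\sigma^{(k)},\nabla f(x^{(k)}),\tilde f(x^{(k)}),\omega\big)\in\{0,1\}^S$.
\end{enumerate}}}
\end{equation}
The maps $\phi_k,\psi_k$ are arbitrary measurable maps, so computation within an iteration is unrestricted. The seed is independent of the instance and is not counted as memory. An output that is not an iterate, such as a weighted average, is counted as one more query. Finite-precision implementations of the methods in \cite{DM} are of this form.

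\begin{theorem}\label{thm:main}
For every $\delta\in(0,1)$ there is $a_0$ with the following property. Let $a_0\le a\le n$, and put
\[
\varepsilon=n^{-a},\qquad K=\big\lfloor n^{\delta\log(a)/250}\big\rfloor.
\]
For every method \eqref{alg} with $S\le n^{2-\delta}$, there are $f\in\mathcal F_{n,\varepsilon}$ and $\tilde f$ satisfying \eqref{eq:value} such that
\[
\Pb_\omega\Big(\min_{0\le k<K}f(x^{(k)})>p^\star+\varepsilon\Big)\ge0.99.
\]
\end{theorem}

The theorem concerns the best iterate. It therefore still applies when exact values are used after the run to choose among the iterates. Taking $a=\log n$ gives the following consequence.

\begin{corollary}\label{cor}
Fix $\delta\in(0,1)$ and $c>0$. Let $n$ be large and $\varepsilon=e^{-\log^2n}$. Consider methods with $n^{2-\delta}$ bits of memory and at most $n^c$ digits per query coordinate, which receive exact gradients and values with error at most $n^{-c}\max\{f(x)-p^\star,\varepsilon\}$. No such method finds an $\varepsilon$-optimal point of every $f\in\mathcal F_{n,\varepsilon}$ within $n^c$ iterations with probability above $0.01$.
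\end{corollary}

\begin{remark}\label{rem:sharp}
The exponent $2$ in the memory bound is sharp. The center-of-mass method of \cite[Appendix B]{WS} generates its queries from rounded gradients alone. On $\mathcal F_{n,\varepsilon}$, rounding a query point changes the gradient by at most the rounding error, which that analysis absorbs. At the accuracy of Corollary~\ref{cor}, it thus reaches an $\varepsilon$-optimal point in $\mathcal O(n\log^2n)$ iterations with $\mathcal O(n^2\log^4n)$ bits.
\end{remark}

The proof of Theorem~\ref{thm:main} rests on Lemmas~\ref{lem:few} and~\ref{lem:pot} below.

\section{Nested quadratic forms (NQF)}\label{sec:nqf}

\subsection{Parameters}

Put $J=\lfloor\frac14\log a\rfloor$ and $N=n^J$. Define
\begin{gather*}
\gamma=n^{-\delta/8},\quad d=\lfloor\gamma n\rfloor,\quad q=\lfloor\gamma^2d\rfloor,\quad r=\lceil20\gamma^{1/3}q\rceil,\quad w=\lceil n^{\delta/50}\rceil,\\
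\lambda_j=N^{32\cdot20^{J-j}}\qquad(j=0,\dots,J).
\end{gather*}
Thus $\lambda_{j-1}=\lambda_j^{20}$ and $\lambda_j\ge N^{32}$. We take $a_0$ large in terms of $\delta$, so that both $n$ and $J$ are large. Then
\begin{equation}\label{eq:par}
n^5\le N,\qquad nK\le w^J\le N/3,\qquad 8w^2r\le q,\qquad \lambda_1^9\le n^{a-1}.
\end{equation}
For the second relation, note that $\delta J/50\ge1+\delta\log(a)/250$ for large $a$. For the third, $w^2r/q\sim20n^{-\delta/600}$. For the fourth, $288J\,20^{J-1}\le e^{4J}-1\le a-1$. The symbol $o(1)$ denotes a quantity that tends to zero as $n\to\infty$ for fixed $\delta$, uniformly in $a$ and in the method.

\subsection{The random vector field}

For $j=1,\dots,J$, let $A_j\in\R^{d\times n}$ and $G_j\in\R^{d\times d}$ be independent matrices with i.i.d.\ $\mathcal N(0,1/d)$ entries. Put
\begin{equation}\label{eq:M}
W_j=A_j^\top G_j^\top G_jA_j,\qquad M=I+\sum_{j=1}^J\lambda_j^8W_j.
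\end{equation}
The kernel of $W_j$ is large. The role of the square factor $G_j$ is to make its elements expensive to compute from products with $W_j$.

Call a symmetric matrix $M$ \emph{regular} if $I\preceq M\preceq n^{a-1}I$. Let $H=1-1/N$. If $M$ is regular and $u$ is a nonzero difference of two points of $\X$, then
\begin{equation}\label{eq:range}
2^{-N}\le\|u\|_M\le2^N,\qquad\text{and hence}\qquad\tfrac12\|u\|_M\le\|u\|_M^H\le2\|u\|_M.
\end{equation}
Given $M\succ0$, let $\Phi_M:\X\to\R^n$ be the centered Gaussian field with independent coordinates $\Phi^i_M$ such that
\[
\Phi_M(0)=0,\qquad\E\big(\Phi^i_M(x)-\Phi^i_M(y)\big)^2=\|x-y\|_M^{2H}.
\]
Each coordinate is a fractional Brownian field in the norm $\|\cdot\|_M$. Define
\[
g_M(x)=Mx+N^{-17}\Phi_M(x).
\]

The construction works as follows. Between two queries that differ by $u$, level $j$ contributes roughly $\lambda_j^8\|u\|$ to the change of $g_M$. The random term contributes roughly $N^{-17}\|u\|_M$. Level $j$ is therefore hidden unless $u$ lies almost in the kernels of all earlier levels. Each new direction of this kind costs many products with $W_{j-1}$, and these costs multiply over the levels. The next lemma states the outcome.

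\begin{lemma}\label{lem:few}
Let a deterministic method with $S\le n^{2-\delta}$ bits make $w^J$ queries $x\in\X$ and receive the replies $g_M(x)$, with $M$ as in \eqref{eq:M}. With probability $1-o(1)$, the matrix $M$ is regular and there is a subspace $V$ with $\dim V\le r$ such that every nonzero query $x$ with $\|x\|_M\le40\|x\|$ satisfies $\dist(x/\|x\|,V)\le1/80$.
\end{lemma}

The field $g_M$ is not constructed as a gradient. However, it agrees with the gradient of a convex function outside a random set that a method is unlikely to meet.

\begin{lemma}\label{lem:pot}
Let $M$ be regular. With probability $1-o(1)$ over $\Phi_M$, one can construct from $M$, $\Phi_M$ and an independent random shift a $C^\infty$ function $F$ such that
\[
F(0)=0,\qquad(1-1/N)M\preceq\nabla^2F\preceq(1+1/N)M,
\]
and such that, for each $x\in\X$, we have $\nabla F(x)=g_M(x)$ with probability at least $1-N^{-2}$ over the shift.
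\end{lemma}

The two lemmas are proved in Appendices~\ref{app:ind} and~\ref{app:pot}.

\subsection{Proof of Theorem~\ref{thm:main}}

For $i=1,\dots,n$, define
\[
f^{[i]}(x)=40\varepsilon\big(F(x)-x_i/2\big),\qquad\tilde f^{[i]}(x)=20\varepsilon\,(\nabla F(x)-e_i)^\top x.
\]
Both $\nabla f^{[i]}(x)$ and $\tilde f^{[i]}(x)$ can be computed from $i$, $x$ and $\nabla F(x)$.

Fix the seed. Run the method $n$ times in succession, for $i=1,\dots,n$, computing the replies with $g_M$ in place of $\nabla F$. Then query the origin until $w^J$ queries have been made. This is a deterministic method with $S$ bits, so Lemma~\ref{lem:few} applies. Its queries do not depend on the shift, and there are fewer than $N$ of them. Hence, with probability $1-o(1)$, the conclusion of Lemma~\ref{lem:few} holds, the function $F$ of Lemma~\ref{lem:pot} exists, and $\nabla F=g_M$ at the origin and at every query. We work on this event. The $i$th run is then exactly the run on $(f^{[i]},\tilde f^{[i]})$. Moreover $\nabla F(0)=0$, so
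\begin{equation}\label{eq:F}
\tfrac38\|x\|_M^2\le F(x)\le\tfrac35\|x\|_M^2.
\end{equation}

\emph{Each pair is an instance.} We have $30\varepsilon I\preceq\nabla^2f^{[i]}\preceq(80/n)I$, and $\|\nabla f^{[i]}\|\le80/n+20\varepsilon$ on the unit ball. The minimizer satisfies $\frac34\|x^\star\|^2\le\nabla F(x^\star)^\top x^\star=x_i^\star/2$, so $\|x^\star\|\le2/3$. Thus $f^{[i]}\in\mathcal F_{n,\varepsilon}$. By Taylor's formula and $\int_0^1(\frac12-s)\,ds=0$,
\[
|f^{[i]}(x)-\tilde f^{[i]}(x)|=40\varepsilon\Big|\int_0^1(\tfrac12-s)\,x^\top\big(\nabla^2F(sx)-M\big)x\,ds\Big|\le\frac{10\varepsilon}{N}\|x\|_M^2.
\]
Since $p^\star\le0$ and $x_i\le\|x\|_M\le\frac12\|x\|_M^2+\frac12$, inequality \eqref{eq:F} gives $f^{[i]}(x)-p^\star\ge5\varepsilon\|x\|_M^2-10\varepsilon$. The error is therefore at most $(22/N)\max\{f^{[i]}(x)-p^\star,\varepsilon\}$, which implies \eqref{eq:value}.

\emph{Few runs succeed.} Let $\Pi$ be the projector onto $\bigcap_j\ker A_j$. Since $\sum_i(1-\Pi_{ii})\le Jd$, all but $2Jd$ indices satisfy $\Pi_{ii}\ge1/2$. Take such an index. At $x=\Pi e_i/2$, inequality \eqref{eq:F} gives $F(x)-x_i/2\le-\Pi_{ii}/10\le-1/20$. Every $\varepsilon$-optimal point $x$ of $f^{[i]}$ therefore satisfies
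\[
\tfrac38\|x\|_M^2+\tfrac1{40}\le\tfrac12x_i.
\]
It follows that $1/20\le x_i\le\|x\|\le\|x\|_M\le2$. Hence $\|x\|_M\le40\|x\|$ and $x_i/\|x\|\ge1/40$. If such a point is queried, Lemma~\ref{lem:few} yields $\|\Pi_Ve_i\|\ge1/80$. As $\sum_i\|\Pi_Ve_i\|^2\le r$, at most $6400r+2Jd=o(n)$ of the $n$ runs query an $\varepsilon$-optimal point.

Now draw $i$ uniformly and average over the seed. With probability $1-o(1)$, the pair $(f^{[i]},\tilde f^{[i]})$ is an instance and the method fails on it. The pair is independent of the seed. Hence there is a fixed instance on which the method fails with probability $1-o(1)$. \qed

\section{Conclusion}

For finite-precision methods that receive exact gradients and values accurate in the sense of \eqref{eq:value}, polynomial complexity requires $n^{2-o(1)}$ bits of memory. By Remark~\ref{rem:sharp}, the exponent $2$ cannot be raised. In particular, no change of step sizes, penalty terms or averaging rules gives the methods compared in \cite{DM} polynomial complexity, as long as they remain of the form \eqref{alg}.

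Our proof leaves three questions unanswered.
\begin{itemize}
\item It does not cover exact objective values, so it does not settle the question of \cite{WS} in its original form. The perturbation built in Appendix~\ref{app:pot} changes value across thin layers, which bisection on exact values could locate.
\item It does not cover query points of unbounded precision.
\item The lower bound is far below the complexity $\varepsilon^{-2}$ of the subgradient method, and we do not prove a matching upper bound.
\end{itemize}

\appendix
\section{Appendix}

\subsection{Matrix--vector products}

We first show that a contraction close to a nilpotent matrix has few approximately fixed directions.

\begin{lemma}\label{lem:nil}
Let $D,R\in\R^{q\times q}$ with $\|D\|\le1$, $R$ nilpotent and $\|D-R\|_*\le\theta q$. Let $0<\alpha\le1/3$. If $\|v-Dv\|\le\alpha\|v\|$ on a subspace of dimension $k$, then $k\log2\le(4\alpha+\theta/\alpha^2)q$.
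\end{lemma}

\begin{proof}
Put $t_1=1+\alpha$ and $t_2=1+5\alpha$. The function $h(z)=\log|\det(I-D/z)|$ is harmonic for complex $|z|>1$, including infinity, where it vanishes. For $|z|\ge t_1$ we have $\|(zI-D)^{-1}\|\le1/\alpha$. Using $|\det(I+B)|\le e^{\|B\|_*}$, we get
\[
1=|\det(I-R/z)|=e^{h(z)}\,\big|\det\big(I+(zI-D)^{-1}(D-R)\big)\big|\le e^{h(z)+\theta q/\alpha}.
\]
So $h+\theta q/\alpha\ge0$ for $|z|\ge t_1$. Harnack's inequality in the variable $t_1/z$ gives
\[
h(t_2)-h(t_1)\le h(t_2)+\frac{\theta q}\alpha\le\frac{t_2+t_1}{t_2-t_1}\cdot\frac{\theta q}\alpha\le\frac{\theta q}{\alpha^2}.
\]
Thus $L=(t_2I-D)(t_1I-D)^{-1}$ satisfies $\log|\det L|\le4\alpha q+\theta q/\alpha^2$.

For every $v$ we have $v^\top(t_1I-D)v\ge0$, and so $\|(t_2I-D)v\|\ge\|(t_1I-D)v\|$. On the given subspace, $\|(t_2I-D)v\|\ge4\alpha\|v\|\ge2\|(t_1I-D)v\|$. Hence all singular values of $L$ are at least $1$, and $k$ of them are at least $2$.
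\end{proof}

The failure probability in the next lemma is small enough for a union bound over all memory states.

\begin{lemma}\label{lem:game}
Let $A,G,W$ be distributed as $A_1,G_1,W_1$. A randomized procedure adaptively chooses at most $q$ vectors and observes their products with $W$. With probability at least $1-3e^{-\gamma^2qd/2}$, their span contains no $r$-dimensional subspace on which $\|Ax\|\le\gamma\|x\|$.
\end{lemma}

\begin{proof}
We may assume that the procedure chooses exactly $q$ orthonormal vectors $x_1,\dots,x_q$. In round $t$ we reveal four vectors, in this order:
\[
Ax_t,\qquad Gy_t,\qquad b_t:=G^\top v_t,\qquad A^\top z_t.
\]
Here $(y_t)$, $(v_t)$ and $(z_t)$ are the Gram--Schmidt orthonormalizations of $(Ax_t)$, $(Gy_t)$ and $(b_t)$. By (G2) and $2q<d$, they are almost surely well defined. Write $\mathcal Y_t,\mathcal V_t,\mathcal Z_t$ for the spans of their first $t$ terms. We have $Ax_t\in\mathcal Y_t$, $GAx_t\in\mathcal V_t$ and $G^\top GAx_t\in\mathcal Z_t$. So the revealed vectors determine $Wx_t$.

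\emph{Step 1: independent Gaussian vectors.} Let $a_t',\xi_t'$ be auxiliary independent $\mathcal N(0,I_d/d)$ vectors. Put
\begin{gather*}
a_t=\Pi_{\mathcal Z_{t-1}^\perp}Ax_t+\Pi_{\mathcal Z_{t-1}}a_t',\qquad
\xi_t=\Pi_{\mathcal Y_t^\perp}b_t+\Pi_{\mathcal Y_t}\xi_t',\\
\rho_t=\|\Pi_{\mathcal V_{t-1}^\perp}Gy_t\|.
\end{gather*}
By (G2), each of $a_t,\xi_t$ has law $\mathcal N(0,I_d/d)$ conditionally on everything generated before it. These $2q$ vectors are thus independent. For the same reason, the numbers $\xi_t^\top y_i$ with $i\le t$ are i.i.d.\ $\mathcal N(0,1/d)$. Likewise, the numbers $d\rho_t^2$ are independent $\chi^2$ variables with $d-t+1$ degrees of freedom. The product $b_t^\top y_i=v_t^\top Gy_i$ equals $0$ for $i<t$ and $\rho_t$ for $i=t$. Therefore
\begin{equation}\label{eq:b}
b_t=\rho_ty_t+\xi_t-\Pi_{\mathcal Y_t}\xi_t.
\end{equation}

\emph{Step 2: concentration.} Let $X,Y,B,\bar A,\Xi,E$ be the matrices with columns $x_t$, $y_t$, $b_t$, $a_t$, $\xi_t$ and $\Pi_{\mathcal Y_t}\xi_t$. Consider three quantities:
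\begin{itemize}
\item the Frobenius distance from $[\bar A,\Xi]$ to the set of matrices with orthonormal columns;
\item $\|E\|_F$;
\item $(\sum_t(\rho_t-1)^2)^{1/2}$.
\end{itemize}
Each is distributed as a $1$-Lipschitz function of independent $\mathcal N(0,1/d)$ variables. Apply $(s-1)^2\le(s^2-1)^2$, valid for $s\ge0$, to the singular values of $[\bar A,\Xi]$ and to the $\rho_t$. The three second moments are then at most $2q(2q+1)/d$, $q^2/d$ and $q(2/d+q^2/d^2)$. Each of these is at most $6\gamma^2q$. By (G1), with probability at least $1-3e^{-\gamma^2qd/2}$, all three quantities are at most $4\gamma\sqrt q$. We work on this event.

By \eqref{eq:b}, there is a matrix $[U_1,U_2]$ with orthonormal columns such that
\begin{equation}\label{eq:frob}
\|\bar A-U_1\|_F,\ \|\Xi-U_2\|_F\le4\gamma\sqrt q,\qquad\|B-Y-U_2\|_F\le12\gamma\sqrt q.
\end{equation}
Put $D=-U_2^\top Y$ and $R=-(\Xi-E)^\top Y$. Then $\|D\|\le1$, the matrix $R$ is strictly triangular, and $\|D-R\|_*\le\sqrt q\,\|D-R\|_F\le8\gamma q$.

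\emph{Step 3: counting.} Suppose that $\|AXc\|\le\gamma\|c\|$ for all $c$ in an $r$-dimensional subspace of $\R^q$. The columns of $AX-\bar A$ lie in the range of $B$. So $c'=B^+\bar Ac$, where $B^+$ is the pseudoinverse, satisfies $\|\bar Ac-Bc'\|\le\gamma\|c\|$.

Let $\alpha=\gamma^{1/3}$ and $\beta=\alpha/7$. We may assume $\gamma\le10^{-4}$, so that $\gamma\le\beta$. By \eqref{eq:frob}, after losing at most $(16+144)\gamma^2q/\beta^2\le\alpha q$ dimensions, we also have
\[
\|(\bar A-U_1)c\|\le\beta\|c\|,\qquad\|(B-Y-U_2)c'\|\le\beta\|c'\|.
\]
On the remaining subspace,
\[
\|U_1c-(Y+U_2)c'\|\le2\beta\|c\|+\beta\|c'\|.
\]
This implies $\|c\|\le3\|c'\|$, so $c\mapsto c'$ is injective there. Multiplying the vector on the left by $U_2^\top$ gives $\|c'-Dc'\|\le7\beta\|c'\|=\alpha\|c'\|$. Lemma~\ref{lem:nil} with $\theta=8\gamma$ yields $(r-\alpha q)\log2\le12\alpha q$. This contradicts $r\ge20\alpha q$.
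\end{proof}

\subsection{The Gaussian field}\label{app:field}

Fix a $C^\infty$ function $\chi:\R^n\to[0,1]$ that is supported in $(0,1)^n$, equals $1$ on $[N^{-5},1-N^{-5}]^n$, and satisfies
\begin{equation}\label{eq:chi}
\|\nabla\chi\|\le N^6,\qquad\|\nabla^2\chi\|\le N^{11}.
\end{equation}
A product of one-dimensional cutoffs has these properties, because its first and second derivatives have norms at most $C\sqrt nN^5$ and $CnN^{10}$. The \emph{core} of a cube is the part that corresponds to $[N^{-5},1-N^{-5}]^n$. A uniform point of the cube misses the core with probability at most $2nN^{-5}$.

In this subsection, $M$ is regular, $0\in Y\subset\X$ and $|Y|\le N$. Take a minimum spanning tree of $Y$ in the norm $\|\cdot\|_M$, with edges $e=(x_e,y_e)$ of lengths $\ell_e$. For $M'\succ0$, let $\Gamma_{M'}$ be the covariance matrix of the variables $(\Phi^1_{M'}(x_e)-\Phi^1_{M'}(y_e))/\ell_e$.

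\begin{lemma}\label{lem:nd}
We have $\Gamma_M\succeq N^{-16}I$.
\end{lemma}

\begin{proof}
Let $O$ be a uniform orthogonal matrix and let $s$ be uniform in $[0,1)^n$. Define
\[
\Theta(x)=\big(\chi(OM^{1/2}x+s-\nu)\big)_{\nu\in\Z^n}\in\ell^2(\Z^n).
\]
Then $\E\|\Theta(x)-\Theta(y)\|^2=\kappa(\|x-y\|_M)$ for some function $\kappa$. The translates of $\chi$ have disjoint supports, so $\kappa(t)\le\min\{2,N^{12}t^2\}$. By scaling,
\[
\int_0^\infty\tau^{2H-1}\kappa(t/\tau)\,d\tau=c_0t^{2H},\qquad0<c_0\le\frac1H+\frac{N^{12}}{2-2H}\le N^{13}.
\]
Fix $v=(v_e)$. Write $\sum_ev_e(\Phi^1_M(x_e)-\Phi^1_M(y_e))/\ell_e=\sum_{y\in Y}c_y\Phi^1_M(y)$, where $\sum_yc_y=0$. Then
\begin{equation}\label{eq:var}
v^\top\Gamma_Mv=-\frac12\sum_{x,y}c_xc_y\|x-y\|_M^{2H}=\frac1{c_0}\int_0^\infty\tau^{2H-1}\,\E\Big\|\sum_yc_y\Theta(y/\tau)\Big\|^2d\tau.
\end{equation}

Deleting an edge $e$ splits $Y$ into two sets $U,U'$. By minimality of the tree, they are at distance at least $\ell_e$. Also $|\sum_{y\in U}c_y|=|v_e|/\ell_e$. Let $\tau<\ell_e/\sqrt n$, and group the points $y$ by the unit lattice cube that contains $OM^{1/2}y/\tau+s$. No group meets both $U$ and $U'$. With probability at least $1/2$, all these points lie in cores. The squared norm in \eqref{eq:var} is then the sum over the groups of the squared group totals of $c$. By the Cauchy--Schwarz inequality, this is at least $v_e^2/(N\ell_e^2)$. With \eqref{eq:range}, we obtain
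\[
v^\top\Gamma_Mv\ge N^{-13}\cdot\frac{v_e^2}{2N\ell_e^2}\cdot\frac{\ell_e^{2H}}{2n}\ge N^{-15}v_e^2.
\]
It remains to choose $e$ with $v_e^2\ge\|v\|^2/N$.
\end{proof}

The same argument shows that, for every $M'\succ0$, the vector $(g_{M'}(y))_{y\in Y\setminus\{0\}}$ has a positive density $\pi_{M',Y}$. We write it as a constant times $e^{-Q_{M',Y}/2}$, where $Q_{M',Y}$ is quadratic with minimum zero. For $Y=\{0\}$, put $\pi_{M',Y}=1$.

\begin{lemma}\label{lem:cmp}
Let $I\preceq M'\preceq M$, and suppose that
\begin{equation}\label{eq:close}
\|(M-M')u\|\le N^{-31}\|u\|_M\qquad\text{for all }u\in Y-Y.
\end{equation}
Then $|\log\pi_{M,Y}-\log\pi_{M',Y}|\le1/(4N)$ at every point where $Q_{M,Y}\le N^3$.
\end{lemma}

\begin{proof}
Put $\eta=N^{-31}$ and $\Delta=M'-M$. We first show that every entry of $\Gamma_{M'}-\Gamma_M$ has absolute value at most $C\eta$.

Fix $t\in[0,1]$ and write $|z|=\|z\|_{M+t\Delta}$, so that $\|z\|\le|z|\le\|z\|_M$. For $u\in Y-Y$, condition \eqref{eq:close} gives $\|u\|_M\le2|u|$. Therefore
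\begin{equation}\label{eq:bil}
|u^\top\Delta z|\le2\eta|u||z|\qquad\text{for }u\in Y-Y,\ z\in\R^n.
\end{equation}
Take edges $(x,y)$ and $(x',y')$. Put $u=x-y$, $u'=x'-y'$ and $v=y-y'$, and assume by symmetry that $|u|\le|u'|$. The covariance of the two increments of $\Phi^1_{M+t\Delta}$ is
\[
\tfrac12\big(|v+u|^{2H}+|v-u'|^{2H}-|v+u-u'|^{2H}-|v|^{2H}\big).
\]
Its derivative in $t$ equals $H\Sigma/2$, where
\[
\Sigma=\psi(v+u)+\psi(v-u')-\psi(v+u-u')-\psi(v),\qquad\psi(z)=|z|^{-2/N}z^\top\Delta z,
\]
and $\psi(0)=0$. It suffices to prove $|\Sigma|\le C\eta|u||u'|$. By \eqref{eq:range}, we have $|z|^{-2/N}\le8$ at all nonzero points used below.

Suppose first that $|v|\le4|u'|$. Let $\{z,z'\}$ be $\{v,v+u\}$ or $\{v-u',v+u-u'\}$, with $|z|\le|z'|\le6|u'|$. Both points lie in $Y-Y$, and
\[
\psi(z')-\psi(z)=|z'|^{-2/N}(z'-z)^\top\Delta(z'+z)+\big(|z'|^{-2/N}-|z|^{-2/N}\big)z^\top\Delta z.
\]
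The last term is absent if $z=0$. Otherwise its bracket has absolute value at most $8(1-|z|/|z'|)\le8|u|/|z'|$. By \eqref{eq:bil}, both terms are at most $C\eta|u||z'|$ in absolute value, as required.

Suppose now that $|v|>4|u'|$. On the parallelogram $z=v+su-s'u'$, with $s,s'\in[0,1]$, we have $|z|\ge|v|/2$. So \eqref{eq:bil} gives $|z^\top\Delta z'|\le6\eta|z||z'|$ for all $z'$. The first two derivatives of $|z|^{-2/N}$, measured in the norm $|\cdot|$, are at most $C/|z|$ and $C/|z|^2$. The product rule gives $|u^\top\nabla^2\psi(z)u'|\le C\eta|u||u'|$. Integrating over $s$ and $s'$ proves the claim.

Now pass from the values on $Y$ to the normalized edge increments, and then standardize them under the law of $g_M$. This affine change of variables preserves the ratio of densities. The two laws become $\mathcal N(0,I)$ and $\mathcal N(\mu,I+E)$, in dimension at most $nN$. By Lemma~\ref{lem:nd}, the entrywise bound and \eqref{eq:close},
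\[
\|E\|\le N^{16}\cdot CN\eta\le N^{-5},\qquad\|\mu\|\le N^8\cdot\sqrt N\,N^{17}\eta\le N^{-5}.
\]
At a point $\zeta$ with $\|\zeta\|^2=Q_{M,Y}\le N^3$, twice the logarithm of the ratio is
\[
\log\det(I+E)+(\zeta-\mu)^\top(I+E)^{-1}(\zeta-\mu)-\|\zeta\|^2.
\]
Its absolute value is at most $CN^{-5}(nN+N^3)\le1/(2N)$.
\end{proof}

\subsection{Induction over the levels}\label{app:ind}

\begin{proof}[Proof of Lemma~\ref{lem:few}]
Let $\mathcal G$ be the event that $\|A_j\|\le n$, $\|G_j\|\le n$ and $\|G_j^{-1}\|\le n^3$ for all $j$. Each of the first two bounds fails with probability at most $1/n$, by Markov's inequality for the squared Frobenius norm. For the third, $\|G_j^{-1}\|_F^2$ is the sum of the inverse squared distances from each row to the span of the others. Each distance has the law of $|\mathcal N(0,1/d)|$, so it is below $\sqrt d\,n^{-3}$ with probability at most $dn^{-3}$. Hence $\Pb(\mathcal G)\ge1-3J/n$. On $\mathcal G$ we have $\|W_j\|\le n^4\le N$ and $\|M\|\le\lambda_1^9$, so $M$ is regular by \eqref{eq:par}.

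\emph{Segments and flat directions.} A \emph{segment} of length $T$ is specified by an iteration index $k\le w^J-T$ and an arbitrary state in $\{0,1\}^S$. It consists of the $T$ queries that the method makes to $g_M$ when started at that index in that state. A \emph{$j$-pair} is an ordered pair of segments of length $w^j$. There are at most $N^24^S$ such pairs. The \emph{query set} $Y$ of a pair consists of its queries and the origin, so $|Y|\le N$.

A unit vector $u$ is \emph{$j$-flat} if $\|A_iu\|\le\lambda_i^{-2}$ for $1\le i\le j$. Let $\mathcal D_j(Y)$ be the set of $j$-flat vectors of the form $(x-y)/\|x-y\|$ with $x,y\in Y$. Let $\mathcal E_j$ be the event that, for every $j$-pair, the set $\mathcal D_j(Y)$ lies within distance $1/\lambda_j$ of some subspace of dimension at most $r$.

The event $\mathcal E_0$ always holds, since the query set of a $0$-pair has at most three points. We will prove that, for $j=1,\dots,J$,
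\begin{equation}\label{eq:ind}
\Pb\big((\mathcal G\cap\mathcal E_{j-1})\setminus\mathcal E_j\big)\le N^24^S\big(6e^{-\gamma^2qd/2}+e^{-n^2}\big).
\end{equation}
This implies the lemma. Indeed, $\gamma^2qd\sim n^{2-3\delta/4}$, while $S\le n^{2-\delta}$ and $\log N\le\log^2n$. So $\Pb(\mathcal G\cap\mathcal E_J)=1-o(1)$. The actual run, paired with itself, is a $J$-pair. On $\mathcal G$, every unit vector with $\|u\|_M\le40$ is $J$-flat, because $\|A_iu\|\le40n^3\lambda_i^{-4}$. Finally, $1/\lambda_J\le1/80$.

To prove \eqref{eq:ind}, fix a $j$-pair and run its two segments one after the other. Let $Y_t$ consist of the origin and the first $t$ distinct nonzero queries. We build a subspace $X$, starting from $\{0\}$. When the $t$th such query has been made, and before it is answered, we repeat the following step as long as possible. If some $u\in\mathcal D_{j-1}(Y_t)$ has $\dist(u,X)>\lambda_j^{-9}$, we add the first such $u$, in a fixed order, to $X$. Call the result $X_t$, and write $X$ for the final subspace. The construction uses only the queries and $A_1,\dots,A_{j-1}$.

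\emph{Step 1: on $\mathcal E_{j-1}$ we have $\dim X\le q$.} The pair splits into $2w$ segments of length $w^{j-1}$. Any two points of $Y$ belong to the query set of one of the $4w^2$ pairs of these segments. So $\mathcal D_{j-1}(Y)$ lies within $1/\lambda_{j-1}$ of a subspace of dimension at most $4w^2r\le q/2$.

Suppose that $s=\dim X>q$, and form the matrix of the $s$ added unit vectors. The product of its singular values is at least $\lambda_j^{-9s}$. Each of them is at most $\sqrt n$, and at least $s/2$ of them are at most $\sqrt n/\lambda_{j-1}$. Hence $\lambda_j^{-18}\le n/\lambda_{j-1}=n\lambda_j^{-20}$, which is false.

\emph{Step 2: simulation by products with $W_j$.} Consider a procedure that knows $A_i,G_i$ for $i\ne j$ and can multiply vectors by $W_j$. It runs the pair, builds the spaces $X_t$, and multiplies each added vector by $W_j$. It stops if more than $q$ products would be needed. If $U$ is a basis matrix of $X_t$, it can compute
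\[
\widetilde W_t=W_jU(U^\top W_jU)^+U^\top W_j,\qquad M_t=I+\sum_{i\ne j}\lambda_i^8W_i+\lambda_j^8\widetilde W_t.
\]
We have $\widetilde W_t=W_j^{1/2}\Pi\,W_j^{1/2}$, where $\Pi$ projects onto $W_j^{1/2}X_t$. Hence $I\preceq M_t\preceq M$, and $M_t$ agrees with $M$ on $X_t$. The procedure draws the $t$th new reply from the conditional density $\pi_{M_t,Y_t}/\pi_{M_t,Y_{t-1}}$. It answers a repeated query with the earlier reply, and the origin with $0$.

On $\mathcal G$, the matrix $M_t$ satisfies \eqref{eq:close} on $Y_t$. To see this, let $u$ be a normalized difference of two points of $Y_t$.
\begin{itemize}
\item If $u$ is $(j-1)$-flat, then $\dist(u,X_t)\le\lambda_j^{-9}$. So $\|(M-M_t)u\|\le N/\lambda_j\le N^{-31}\|u\|_M$.
\item Otherwise $\|A_iu\|>\lambda_i^{-2}$ for some $i<j$. Then $\|u\|_M\ge\lambda_i^2n^{-3}\ge\lambda_j^9$. So $\|(M-M_t)u\|\le N\lambda_j^8\le N^{-31}\|u\|_M$.
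\end{itemize}

Fix matrices in $\mathcal G$, and a sequence of replies for which $\dim X\le q$ and $Q_{M,Y}\le N^3$. The quantity $Q_{M,Y_t}$ is the sum of the squared standardized innovations of the first $t$ new replies, so it is nondecreasing in $t$. By (G2) and Lemma~\ref{lem:cmp}, the ratio of the true density of this sequence to its simulated density is
\[
\prod_t\frac{\pi_{M,Y_t}}{\pi_{M_t,Y_t}}\cdot\frac{\pi_{M_t,Y_{t-1}}}{\pi_{M,Y_{t-1}}}\le e^{1/2}\le2.
\]
Under the true law, the standardized innovations are independent standard Gaussian vectors. So $Q_{M,Y}$ is dominated by a $\chi^2$ variable with $nN$ degrees of freedom, and
\[
\Pb(Q_{M,Y}>N^3)\le2^{nN/2}e^{-N^3/4}\le e^{-n^2}.
\]

Let $\mathcal B$ be the event that $\dim X\le q$ and that $X$ contains an $r$-dimensional subspace on which $\|A_jx\|\le\gamma\|x\|$. The starting states of the pair are fixed, so the procedure knows nothing about $A_j,G_j$ beyond its products. Lemma~\ref{lem:game} therefore applies to it. Integrating the density bound over the replies and the matrices gives, under the true law,
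\begin{equation}\label{eq:B}
\Pb(\mathcal G\cap\mathcal B)\le6e^{-\gamma^2qd/2}+e^{-n^2}.
\end{equation}

\emph{Step 3: the next level.} Suppose that $\mathcal G$ and $\mathcal E_{j-1}$ hold and that $\mathcal B$ fails. Let $V\subset X$ be spanned by the right singular vectors of $A_j|_X$ with singular value at most $\gamma$. By Step 1, $\dim V<r$. Let $u\in\mathcal D_j(Y)$. Since $u$ is also $(j-1)$-flat, $\|u-\Pi_Xu\|\le\lambda_j^{-9}$. Hence
\[
\dist(u,V)\le\lambda_j^{-9}+\frac{\|A_j\Pi_Xu\|}\gamma\le\lambda_j^{-9}+\frac{\lambda_j^{-2}+n\lambda_j^{-9}}\gamma\le\frac1{\lambda_j}.
\]
So this pair has the property required by $\mathcal E_j$. Summing \eqref{eq:B} over all $j$-pairs proves \eqref{eq:ind}.
\end{proof}

\subsection{The convex potential}\label{app:pot}

\begin{proof}[Proof of Lemma~\ref{lem:pot}]
By \eqref{eq:range}, each coordinate of $\Phi_M(x)-\Phi_M(y)$ exceeds $4N\|x-y\|_M$ in absolute value with probability at most $2e^{-2N^2}$. Also $|\X|\le2^{N^2}$. By a union bound, with probability $1-o(1)$,
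\[
\|\Phi_M(x)-\Phi_M(y)\|\le N^2\|x-y\|_M\qquad\text{for all }x,y\in\X.
\]
Assume this holds. On $\mathcal Z=M^{1/2}\X$, define $\varphi(M^{1/2}x)=N^{-17}M^{-1/2}\Phi_M(x)$. Since $M\succeq I$, the map $\varphi$ is $N^{-15}$-Lipschitz. Moreover $\varphi(0)=0$.

Take the nested grids of dyadic cubes with sides $2^l$, $-2N\le l\le2N$. Translate all of them by one uniform shift in $[0,2^{2N})^n$. By \eqref{eq:range}, each smallest cube contains at most one point of $\mathcal Z$. For each cube $B$ that meets $\mathcal Z$, let $z_B$ be the first point of $B\cap\mathcal Z$ in a fixed order. Let $B'$ be the parent of $B$, with $z_{B'}:=0$ when $B$ is a largest cube. Put $v_B=\varphi(z_B)-\varphi(z_{B'})$. If $B$ has side $2^l$, then
\[
\|v_B\|\le N^{-15}\sqrt n\,2^{l+1}.
\]
For the largest cubes this uses $\|z_B\|\le2^N$.

Let $\chi_B$ be the cutoff of Appendix~\ref{app:field}, rescaled to $B$. Define
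\[
h(z)=\sum_B\chi_B(z)\,v_B^\top(z-z_B),\qquad F(x)=\tfrac12\|x\|_M^2+h(M^{1/2}x)-h(0).
\]
The sum is finite. By \eqref{eq:chi}, the Hessian of each term has norm at most
\[
N^{-15}\big(4\sqrt nN^6+2nN^{11}\big)\le N^{-3}.
\]
Terms of the same side have disjoint supports. Hence $\|\nabla^2h\|\le(4N+1)N^{-3}\le1/N$, which gives the bounds on $\nabla^2F$.

Fix $x\in\X$ and put $z=M^{1/2}x$. With probability at least $1-(4N+1)\,2nN^{-5}\ge1-N^{-2}$ over the shift, $z$ lies in the core of every cube that contains it. In that case the sum for the gradient telescopes:
\[
\nabla h(z)=\sum_{B\ni z}v_B=\varphi(z).
\]
Therefore $\nabla F(x)=Mx+M^{1/2}\varphi(z)=g_M(x)$.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{Alb} G.~Alberti. A Lusin type theorem for gradients. \emph{J. Funct. Anal.}, 100:110--118, 1991.
\bibitem{Bla} M.~Blanchard. Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems. arXiv:2404.06720, 2024.
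\bibitem{BZJ} M.~Blanchard, J.~Zhang, and P.~Jaillet. Quadratic memory is necessary for optimal query complexity in convex optimization: center-of-mass is Pareto-optimal. In \emph{COLT}, 2023.
\bibitem{BLM} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{Boyd} S.~Boyd. Subgradient methods. Lecture notes of EE364b, Stanford University, 2014.
\bibitem{BHSW} M.~Braverman, E.~Hazan, M.~Simchowitz, and B.~Woodworth. The gradient complexity of linear regression. In \emph{COLT}, 2020.
\bibitem{CP} X.~Chen and B.~Peng. Memory-query tradeoffs for randomized convex optimization. In \emph{FOCS}, 2023.
\bibitem{DM} T.~L. Dinh and N.~H.~A. Mai. Comparing different subgradient methods for solving convex optimization problems with functional constraints. arXiv:2101.01045, 2021.
\bibitem{MSSV} A.~Marsden, V.~Sharan, A.~Sidford, and G.~Valiant. Efficient convex optimization requires superlinear memory. In \emph{COLT}, 2022.
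\bibitem{MNS} M.~Menart, A.~Nikolov, and O.~Shamir. Stronger memory-query tradeoffs for convex optimization: the limitations of subquadratic memory. arXiv:2607.24827, 2026.
\bibitem{MT} M.~R. Metel and A.~Takeda. Primal-dual subgradient method for constrained convex optimization problems. \emph{Optim. Lett.}, 15:1491--1504, 2021.
\bibitem{Nes} Y.~Nesterov. \emph{Lectures on Convex Optimization}. Springer, 2018.
\bibitem{Pitt} L.~D. Pitt. Local times for Gaussian vector fields. \emph{Indiana Univ. Math. J.}, 27:309--330, 1978.
\bibitem{WS} B.~Woodworth and N.~Srebro. Open problem: the oracle complexity of convex optimization with limited memory. In \emph{COLT}, 2019. arXiv:1907.00762.
\bibitem{YB} J.~Yu and M.~Blanchard. Exponential memory/query-complexity tradeoffs in high-accuracy feasibility problems. arXiv:2611.29320, 2026.
\end{thebibliography}
\end{document}
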